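# Fixed tolls do not suffice: Tight bounds for indivisible heterogeneous users in single source networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed edge tolls can steer a continuum of selfish users with different valuations of time to a flow of minimum total latency. We show that they can fail badly when the users are indivisible. Suppose that $N$ unit users share one source and one sink, latencies are arbitrary nondecreasing functions, and valuations lie in $[1-\varepsilon,1]$. In the worst case, the *best* equilibrium under the *best* tolls has $\Theta(1+\varepsilon N)$ times the minimum total latency. The lower bound holds on one fixed network, with all but two users identical, and it assumes only that users avoid strictly dominated paths.

For every class of latency functions that contains the constants and is closed under scaling, the worst case over all valuations is within a universal constant factor of the Pigou bound. The best pure equilibrium meets that bound with no tolls at all. For polynomials of degree $d$ with nonnegative coefficients, the answer is thus $\Theta(d/\log d)$. Even with affine latencies, there may be no tolls under which an optimal flow is an equilibrium. This contradicts an existence theorem stated by Fotakis, Karakostas and Kolliopoulos in SAGT 2010.

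For arbitrary latencies, deciding whether such tolls exist is NP-hard. All of our negative results use three valuations. With two valuations, or in a series parallel network, such tolls exist and have linear size.

*Keywords:* Nash equilibria; Selfish routing; Edge pricing; Atomic congestion games; Integral flows

## 1. Introduction

Suppose that $N$ users each send one indivisible unit of traffic from $s$ to $t$ in a directed network. An edge $e$ that carries $f_e$ users delays each of them by its *latency* $l_e(f_e)$. The operator wants to minimize the total latency $\sum_e f_e l_e(f_e)$, and may post one fixed toll $\tau_e$ on each edge. User $i$ has a *valuation of time* $\alpha_i>0$, and looks for a path $P$ that minimizes $\sum_{e\in P}(\alpha_i l_e(f_e)+\tau_e)$. We call tolls *optimal* if at least one equilibrium has minimum total latency.

If traffic is divisible, optimal tolls exist. Cole, Dodis and Roughgarden [4] prove this for a continuum of heterogeneous users. Fleischer [6] shows that the tolls need only be linear in the latency of the longest path. Existence extends to multicommodity networks [7,12,19], and to finitely many users who may split their traffic [17]. Optimal tolls also exist for indivisible users with a common valuation, as shown by Fotakis and Spirakis [10].

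What if the users are both indivisible and heterogeneous? Fotakis, Karakostas and Kolliopoulos [9] show that tolls cannot always make *every* equilibrium optimal. They also state that in single source networks, tolls can always make *some* equilibrium optimal.¹ Other work on indivisible users bounds the worst equilibrium, sometimes using tolls that vary with the load [3,14].

We show that optimal tolls need not exist, and we determine, up to constant factors, how much is lost. Define the *loss* of an instance as the ratio to the optimum of the best equilibrium under the best tolls. For $N$ users with valuations in $[1-\varepsilon,1]$, the worst loss is $\Theta(1+\varepsilon N)$ (Theorem 2). A loss of at most $N$ is achieved with no tolls. So for any fixed $\varepsilon>0$, tolls improve the worst case by only a constant factor.

The same happens when the latency functions are restricted. Take any class that contains the constants and is closed under scaling, and let $\rho$ be its Pigou bound, which is the price of anarchy for divisible traffic [16]. Without tolls, the best equilibrium is within a factor $\rho$ of optimal [8]. We show that with the best tolls it can still be a factor $\Omega(\rho)$ from optimal (Theorem 7). Optimal tolls can fail to exist even for affine latencies (Theorem 8).

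Our starting point is the second half of [6]. In a series parallel network, the paths that users take under optimal tolls do not depend on their valuations. An example there shows that in other networks they can. We show that the paths dictated by the valuations can be unavoidably *fractional*, even though the flow is integral. We then make any departure from that flow nearly free for the user who causes it, and expensive for the population.

This requires three valuations and a network that is not series parallel. If either is missing, optimal tolls of linear size exist (Theorem 9). For arbitrary latencies and any fixed $\gamma>0$, it is NP-hard to distinguish loss $1$ from loss $N^{1-\gamma}$ (Theorem 10).

Several ingredients are known. Bikhchandani and Mamer [2] tie prices for indivisible goods to the integrality of a linear program. Our grid is a small version of the integrality gap example in [11]. Filling spare capacity with a third commodity is an idea of Vygen [18], and disjoint paths with unequal weights are studied in [13].

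¹ Their term is *weakly-optimal taxes*. They attach the user's multiplier to the toll rather than to the latency, which is equivalent. Theorems 2 and 8 each contradict the statement.

## 2. Preliminaries

An *instance* consists of a directed graph $G=(V,E)$, nodes $s$ and $t$, nonnegative nondecreasing latency functions $l_e$, and valuations $\alpha_1,\dots,\alpha_N>0$. Its *spread* is $1-\min_i\alpha_i/\max_i\alpha_i$. For a vector $z$ on the edges and a path $P$, we write $z(P)=\sum_{e\in P}z_e$.

A *profile* gives each user $i$ an $s$–$t$ path $P_i$. Its *congestion* $f$ counts the users on each edge, and its total latency is $T(f)=\sum_e f_el_e(f_e)$. Let $\mathrm{OPT}$ be the minimum total latency of a profile. By canceling cycles, we can find an optimal profile whose congestion has acyclic support.

A profile is an *equilibrium* if no user can lower her cost by changing paths. Equilibria exist for all tolls, since any profile that minimizes Rosenthal's potential [15]

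$$\sum_e\sum_{j=1}^{f_e}l_e(j)+\sum_i\tau(P_i)/\alpha_i$$

is one. The *loss* of an instance is the least $r\ge1$ such that some nonnegative tolls have an equilibrium with $T(f)\le r\cdot\mathrm{OPT}$. Our lower bounds use acyclic networks, and remain valid if negative tolls are allowed.

A path is *dominated* for a user if some other path is strictly cheaper for her whatever the others do. No pure, mixed or correlated equilibrium uses a dominated path with positive probability.

A *fractional assignment* gives each user $i$ a convex combination $x^i$ of $s$–$t$ paths. Its congestion is $\sum_i x^i$. Given edge lengths $\lambda$, its *weight* is

$$W=\sum_i\alpha_i\,\lambda\cdot x^i .$$

The next lemma combines the linear program of [7,12] with the toll bound of [6, Theorem 4].

**Lemma 1.** *Let a profile have congestion $g$ with acyclic support $H$. Put $\lambda_e=l_e(g_e)$, and let $L$ be the greatest $\lambda$-length of an $s$–$t$ path in $H$. Suppose the profile has minimum weight among all fractional assignments with congestion $g$. Then it is an equilibrium for nonnegative tolls of size at most $L\max_i\alpha_i$, under which user $i$ pays at most $\alpha_iL$.*

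**Proof.** Minimizing the weight is a linear program over the paths of $H$. Let $\tau$ be optimal dual multipliers for the congestion constraints. By complementary slackness, $P_i$ minimizes $\alpha_i\lambda(P)+\tau(P)$ over the $s$–$t$ paths of $H$.

Let $d(v)$ be the $\tau$-distance from $s$ to $v$ in $H$, and replace $\tau_{uv}$ by $\tau_{uv}+d(u)-d(v)$. This shifts all path tolls equally, makes the tolls nonnegative, and leaves some path free. Hence $\alpha_i\lambda(P_i)+\tau(P_i)\le\alpha_iL$. Each edge of $H$ lies on some $P_i$, so its toll is at most $L\max_i\alpha_i$.

Charge $L\max_i\alpha_i$ on each edge outside $H$. A user who changes paths meets latency at least $\lambda_e$ on each edge of $H$ that she uses, so she cannot gain. □

## 3. The worst loss is $\Theta(1+\varepsilon N)$

**Theorem 2.**

(i) *Every instance with $N$ users and spread $\varepsilon$ has loss at most $1+(N-1)\varepsilon$.*

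(ii) *There is an acyclic network with 36 nodes that has the following property. For every $N\ge54$ and $\varepsilon\in(0,1)$, there are latency functions such that, for the $N$ valuations $1-\varepsilon,\ 1-\varepsilon/2,\ 1,\dots,1$ and for any tolls, every profile without dominated paths has total latency at least $10^{-6}\varepsilon N\cdot\mathrm{OPT}$.*

We make no attempt to optimize the constant.

*Intuition of proof of* (ii). Tolls send slow paths to the users who value time least. We arrange that the two exceptional users should take two particular slow routes. These routes can coexist if each user splits in half, but not otherwise. So whatever the tolls, some user wants to leave the optimal flow. Every other flow overloads an edge that carries a constant fraction of the population. The overload adds too little latency to deter one user, but everyone on that edge suffers it.

### 3.1. The network

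A *routing problem* consists of an acyclic graph $D$ with positive integer capacities $c_e$, terminals $s_1,t_1,s_2,t_2$, and positive integer demands $r_1,r_2$. A *fractional routing* is a pair of flows, of value $r_j$ from $s_j$ to $t_j$, whose sum respects the capacities. It is *integral* if both flows are.

Form $D^+$ by adding nodes $\sigma$ and $\omega$ and four *slow* edges:

- $(\sigma,s_1)$ and $(t_1,\omega)$, each with capacity $r_1$ and length $2$;
- $(\sigma,s_2)$ and $(t_2,\omega)$, each with capacity $r_2$ and length $1$.

The edges of $D$ have length $0$. Let $n$ be the number of nodes of $D^+$, and let $U$ be its total capacity.

The network $G$ has the nodes of $D^+$, a node $p_e$ for each edge $e$ of $D^+$, and new nodes $s$ and $t$. Its edges are as follows.

- For each edge $e=(u,v)$ of $D^+$, there is a *narrow* edge $(u,p_e)$, and there are *wide* edges $(s,p_e)$ and $(p_e,v)$.
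- For each node $v$ of $D^+$, there are wide edges $(s,v)$ and $(v,t)$.

Let $\lambda$ give the narrow edge $(u,p_e)$ the length of $e$, and give wide edges length $0$. We call $(u,p_e)$ slow if $e$ is slow. The network is acyclic. An $s$–$t$ path contains at most $n+2$ wide edges. It contains at most one slow edge at the $\sigma$ end and one at the $\omega$ end, so its length is at most $4$.

Fix an integer $X\ge1$. The *target flow* $g$ is the sum of

- $X$ units on $(s,v,t)$, for each node $v$ of $D^+$;
- $X$ units on $(s,p_e,v,t)$ and $c_e$ units on $(s,u,p_e,v,t)$, for each edge $e=(u,v)$ of $D^+$.

We may also add any whole number of extra units on $(s,\sigma,t)$. The narrow edge $(u,p_e)$ carries exactly $c_e$, and each wide edge carries at least $X$. Put $\Lambda=\lambda\cdot g=4r_1+2r_2$.

The number of users $N$ is the value of $g$. *Class 1* has $r_1$ users with valuation $1-\varepsilon$. *Class 2* has $r_2$ users with valuation $1-\varepsilon/2$. All other users have valuation $1$.

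**Lemma 3.** *If a profile has congestion $f\ne g$, then $f_e\ge g_e+1$ on some wide edge $e$.*

**Proof.** Suppose that $f\le g$ on all wide edges. The edges leaving $s$ are wide and carry $N$ in total, so $f=g$ on these edges. For each edge $e=(u,v)$ of $D^+$, conservation at $p_e$ gives

$$f(u,p_e)=f(p_e,v)-f(s,p_e)\le g(p_e,v)-g(s,p_e)=g(u,p_e).$$

Thus $g-f$ is a nonnegative circulation in an acyclic network, and so it is zero. □

Call a profile *$\delta$-stable* if there is $\tau\in\mathbb R^E$ such that

$$\alpha_i\lambda(P_i)+\tau(P_i)\le\alpha_i\lambda(Q)+\tau(Q)+\delta\quad\text{for all users } i \text{ and all } s\text{–}t \text{ paths } Q. \tag{1}$$

**Lemma 4.** *Suppose the routing problem has a fractional routing.*

(i) *If it has an integral routing, then some profile has minimum weight among the fractional assignments with congestion $g$.*

(ii) *If it has none, then every $\delta$-stable profile with congestion $g$ has $\delta\ge\varepsilon/(4U)$.*

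**Proof.** Take a fractional assignment with congestion $g$. Let $y^1$ and $y^2$ be the total flows of classes 1 and 2. Since $\lambda\cdot y^1\le4r_1$ and $\lambda\cdot(y^1+y^2)\le\Lambda$,

$$W=\Lambda-\frac\varepsilon2\Big(\lambda\cdot y^1+\lambda\cdot(y^1+y^2)\Big)\ \ge\ \Lambda-\frac\varepsilon2(4r_1+\Lambda)=:W^*. \tag{2}$$

A routing lifts to flows $z^1,z^2$ in $G$. The flow $z^j$ goes from $s$ to $\sigma$, takes the slow edge toward $s_j$, follows the routing through the subdivided edges of $D$, takes the slow edge from $t_j$ toward $\omega$, and ends with $(\omega,t)$. These flows satisfy $z^1+z^2\le g$, and they attain equality in (2).

For (i), choose the routing to be integral. Decompose $z^1$, $z^2$ and $g-z^1-z^2$ into unit paths, and give these to the three kinds of users. The resulting profile has weight $W^*$.

For (ii), consider a $\delta$-stable profile with congestion $g$. We first show that

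$$W\ge W^*+\varepsilon/2. \tag{3}$$

The two inner products in (2) are integers, so it suffices to rule out equality in (2). Equality would force every user of class 1 to take both slow edges of length $2$. It would also force classes 1 and 2 together to fill all four slow edges. Then every user of class 2 would take both slow edges of length $1$. Between its two slow edges, each of these paths follows a subdivided path of $D$. Since the narrow edge $(u,p_e)$ carries only $c_e$ users, the paths would form an integral routing. This proves (3).

We now reassign a small set of users. Let $S$ consist of classes 1 and 2, together with everyone who uses a narrow edge. Then $|S|\le r_1+r_2+U\le2U$. Users outside $S$ have paths of length $0$, and contribute nothing to $W$.

Let $y$ be the total flow of $S$. We claim that $y\ge z^1+z^2$. On the narrow edge $(u,p_e)$, we have $y=c_e$. The users of this edge must continue along $(p_e,v)$, so $y\ge c_e$ there. The $r_1+r_2$ users of the slow edges out of $\sigma$ all arrive by $(s,\sigma)$. Likewise, the $r_1+r_2$ users of the slow edges toward $\omega$ all leave by $(\omega,t)$. The flows $z^1$ and $z^2$ use no other edges, so the claim holds.

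Divide $z^1$ equally among class 1, and $z^2$ equally among class 2. The remainder $y-z^1-z^2$ is an $s$–$t$ flow of value $|S|-r_1-r_2$; divide it equally among the other users of $S$. This fractional assignment of $S$ has total flow $y$ and weight $W^*$.

For each $i\in S$, average (1) over the paths $Q$ of her new assignment, and then sum over $S$. The tolls contribute $\tau\cdot y$ to both sides, and cancel. We obtain $W\le W^*+2U\delta$. Together with (3), this gives $\delta\ge\varepsilon/(4U)$. □

Put

$$h=\frac{\varepsilon}{5U(n+2)} .$$

The *step latencies* are defined as follows. A narrow edge has constant latency $\lambda_e$. A wide edge has latency $0$ at loads up to $g_e$, and latency $h$ at loads of $g_e+1$ or more. With these latencies, $T(g)=\Lambda$.

**Corollary 5.** *Suppose the routing problem has a fractional routing but no integral one. With step latencies and any tolls, every profile without dominated paths has total latency at least $(X+1)h$.*

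**Proof.** Whatever the other users do, the latency of a path $P$ lies between $\lambda(P)$ and $\lambda(P)+(n+2)h$. All valuations are at most $1$. So if (1) fails for $i$ and $Q$ with $\delta=(n+2)h$, then $Q$ dominates $P_i$.

A profile without dominated paths is therefore $\delta$-stable with $\delta=\varepsilon/(5U)$. By Lemma 4(ii), its congestion is not $g$. By Lemma 3, some wide edge carries at least $X+1$ users, each of whom has latency $h$ on it. □

### 3.2. The lower bound

The *grid* has four terminals and four disjoint *bottleneck* edges $B_{ij}$, for $i,j\in\{1,2\}$. Twelve further edges join these into two *rows* and two *columns*:

$$s_1\to B_{i1}\to B_{i2}\to t_1\quad(i=1,2),\qquad\qquad s_2\to B_{1j}\to B_{2j}\to t_2\quad(j=1,2).$$

Each arrow is an edge, leaving a terminal or the head of a bottleneck, and entering a terminal or the tail of a bottleneck. The grid is acyclic, with 12 nodes and 16 edges.

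**Lemma 6.** *Let all capacities and both demands in the grid equal $M$. Then there is a fractional routing. If $M$ is odd, there is no integral routing.*

**Proof.** Sending $M/2$ along each row and each column gives a fractional routing.

Every $s_1$–$t_1$ path uses at least two bottlenecks, and only the rows use exactly two. The same holds for $s_2$–$t_2$ paths and the columns. The bottlenecks have total capacity $4M$, so any routing uses only rows and columns, and fills every bottleneck. If row $i$ carries $a_i$ and column $j$ carries $b_j$, then $a_i+b_j=M$ for all $i$ and $j$. Hence $a_1=a_2=M/2$. □

**Proof of Theorem 2(ii).** Use the grid with $M=1$. Then $D^+$ has $n=14$ nodes and 20 edges, and

$$U=20,\qquad\Lambda=6,\qquad h=\varepsilon/1600 .$$

The network $G$ has 36 nodes and 68 wide edges. Without extra units, $g$ has value $34X+20$. Take $X=\lfloor(N-20)/34\rfloor$, and add extra units to reach $N$. Since $N\ge54$, we have $X\ge1$ and $X+1\ge N/54$.

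With step latencies, $\mathrm{OPT}\le6$. By Lemma 6 and Corollary 5, every profile without dominated paths has total latency at least $\varepsilon N/(54\cdot1600)$. This is at least $10^{-6}\varepsilon N\cdot\mathrm{OPT}$. □

**Remarks.** 1. The lower bound covers mixed and correlated equilibria, so a mediator who recommends routes does not help.

2. Tolls on turns, or on subpaths of at most $k$ edges, do not help either. Replace each inner node of $G$ by a path of $k$ edges of latency zero. Whether a route contains a given subpath of at most $k$ edges then depends on a single edge or node of $G$. So all such tolls reduce to edge tolls on $G$.

### 3.3. The upper bound

We scale down the cost-balancing tolls of [10].

**Proof of Theorem 2(i).** Let $g$ be an optimal congestion with acyclic support $H$, and put $\lambda_e=l_e(g_e)$. Let $\pi(v)$ be the greatest $\lambda$-length of an $s$–$v$ path in $H$, and let $L=\pi(t)$. Put $\theta=(1-1/N)\min_i\alpha_i$. On each edge $e=(u,v)$ of $H$, charge

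$$\tau_e=\theta\,(\pi(v)-\pi(u)-\lambda_e)\ge0 .$$

On all other edges, charge so much that no user ever wants them.

Let $\eta_i=1-\theta/\alpha_i$, so that

$$\frac1N\le\eta_i\le\frac{1+(N-1)\varepsilon}{N}. \tag{4}$$

A path $P$ of $H$ has toll $\theta(L-\lambda(P))$. Its cost to user $i$, divided by $\alpha_i$, is

$$(1-\eta_i)L+\sum_{e\in P}\big(l_e(f_e)-\lambda_e\big)+\eta_i\lambda(P).$$

Therefore a profile in $H$ is an equilibrium if it minimizes

$$\Psi=\sum_{e\in H}B_e(f_e)+\sum_i\eta_i\lambda(P_i),\qquad\text{where}\quad B_e(x)=\sum_{j=1}^{x}\big(l_e(j)-\lambda_e\big)-\sum_{j=1}^{g_e}\big(l_e(j)-\lambda_e\big).$$

Since $l_e$ is nondecreasing, $B_e(x)\ge\max\{0,\ l_e(x)-\lambda_e\}$. By the left side of (4), every profile in $H$ satisfies

$$T(f)=\sum_ef_e\big(l_e(f_e)-\lambda_e\big)+\sum_i\lambda(P_i)\le N\Psi .$$

An optimal profile with congestion $g$ has $B_e(g_e)=0$. By the right side of (4), it has $N\Psi\le(1+(N-1)\varepsilon)\,\mathrm{OPT}$. A minimizer of $\Psi$ is thus the required equilibrium. □

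## 4. Restricted latency functions

### 4.1. Tolls improve the Pigou bound by at most a constant factor

Let $\mathcal L$ be a class of nonnegative nondecreasing functions on $[0,\infty)$ that contains the nonnegative constants. Assume that $\mathcal L$ is *closed under scaling*: if $l\in\mathcal L$ and $a,b>0$, then $x\mapsto a\,l(bx)$ is in $\mathcal L$. Its *Pigou bound* is

$$\rho(\mathcal L)=\sup\left\{\frac{r\,l(r)}{x\,l(x)+(r-x)\,l(r)}\ :\ l\in\mathcal L,\ 0\le x\le r,\ r\,l(r)>0\right\}.$$

For polynomials of degree at most $d$ with nonnegative coefficients, $\rho=\Theta(d/\log d)$ [16].

**Theorem 7.**

(i) *If all latencies are in $\mathcal L$ and $\rho(\mathcal L)$ is finite, then with zero tolls some equilibrium has total latency at most $\rho(\mathcal L)\cdot\mathrm{OPT}$.*

(ii) *For every $R<\rho(\mathcal L)$ and $\varepsilon\in(0,1)$, there is an instance on the network of Theorem 2, with latencies in $\mathcal L$ and valuations $1-\varepsilon,\ 1-\varepsilon/2,\ 1,\dots,1$, whose loss is at least $10^{-5}\varepsilon R$.*

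Part (i) is due to Fotakis [8]; we include the short proof. Taking $\varepsilon=1/2$ in (ii) shows that the worst loss for $\mathcal L$ is $\Theta(\rho(\mathcal L))$, with constants that do not depend on $\mathcal L$.

**Proof.** (i) Write $\rho=\rho(\mathcal L)$. Let $f$ minimize Rosenthal's potential, and let $g$ be optimal. Decompose $g-f$ into unit cycles that go forward where $g_e>f_e$ and backward where $g_e<f_e$. Adding any one of these to $f$ cannot lower the potential. Summing over the cycles gives

$$\sum_{f_e>g_e}(f_e-g_e)\,l_e(f_e)\le\sum_{f_e<g_e}(g_e-f_e)\,l_e(f_e+1)\le\sum_{f_e<g_e}(g_e-f_e)\,l_e(g_e).$$

When $f_e>g_e$, the definition of $\rho$ gives $f_el_e(f_e)\le\rho\,[\,g_el_e(g_e)+(f_e-g_e)l_e(f_e)\,]$. When $f_e\le g_e$, we have $f_el_e(f_e)\le\rho f_el_e(g_e)$. Summing over the edges and using the displayed inequality, we get $T(f)\le\rho\,T(g)$.

(ii) The loss is always at least $1$, so assume that $R\ge12$. Choose $l\in\mathcal L$ and $x\le r$ with

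$$x\,l(x)+(r-x)\,l(r)<r\,l(r)/R .$$

Then $x>r(1-1/R)$, and hence $l(x)<l(r)/(R-1)$.

Use the grid with $M=1$, with $X=\lfloor R/3\rfloor-1$ and no extra units. Note that $X+1\ge R/4$. Every node of $D^+$ has in-degree and out-degree at most $2$. So every wide edge has $g_e\le3X+2\le R-1$. Keep the constant latencies on the narrow edges, and give each wide edge the latency

$$l_e(z)=\frac{h}{l(r)}\;l\!\left(\frac{rz}{g_e+1}\right).$$

Then $l_e(g_e+1)=h$. Also $rg_e/(g_e+1)\le r(1-1/R)<x$, so $g_el_e(g_e)\le h$. It follows that $\mathrm{OPT}\le6+68h\le7$.

Fix any tolls, and suppose that an equilibrium has congestion $g$. A user who moves to a path $Q$ meets latency at most $\lambda(Q)+(n+2)h$. So the equilibrium is $\varepsilon/(5U)$-stable, contrary to Lemmas 4(ii) and 6.

By Lemma 3, every equilibrium therefore overloads a wide edge, and has total latency at least $(X+1)h\ge\varepsilon R/6400$. The loss is at least $\varepsilon R/44800$. □

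### 4.2. Affine latencies

Theorem 7 gives no information when $\rho$ is small. Exact optimality fails there as well.

**Theorem 8.** *For every $\varepsilon\in(0,1)$, there is an instance with strictly increasing affine latencies, and with the three valuations $1-\varepsilon$, $1-\varepsilon/2$ and $1$, that has no optimal tolls.*

**Proof.** Use the grid with odd $M$, with $X=M$ and no extra units. Then $g_e\ge M$ on every edge, while $G$ and $\lambda$ do not depend on $M$.

Number the 36 nodes in topological order, with $s$ first and $t$ last. Let $\Delta_e\ge1$ be the increase in number along $e$. Every $s$–$t$ path has $\Delta(P)=35$. Define

$$l_e(x)=2\lambda_e+(3\Delta_e-\lambda_e)\,x/g_e .$$

The slope is positive, and at most $3\Delta_e/M$. The derivative of $x\,l_e(x)$ at $g_e$ is $6\Delta_e$, which has the same sum on every path. By strict convexity, $g$ is the only optimal congestion.

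At congestion $g$, a path $P$ has latency $\lambda(P)+105$. A user who moves to $Q$ meets latency at most $\lambda(Q)+105+105/M$. So an equilibrium with congestion $g$ is $(105/M)$-stable.

The inequalities (1) depend only on the set $\Sigma$ of pairs (valuation, path) that occur in the profile. Let $\delta(\Sigma)$ be the least $\delta\ge0$ for which they have a solution $\tau$. This is the value of a linear program, so it is attained. There are finitely many possible sets $\Sigma$, and they do not depend on $M$. Choose $M$ so large that $105/M$ is smaller than every positive value of $\delta(\Sigma)$.

An equilibrium with congestion $g$ would then be $0$-stable. This contradicts Lemmas 4(ii) and 6. □

## 5. When optimal tolls exist

### 5.1. Two valuations, and series parallel networks

Part (ii) of the next theorem is the integral form of the series parallel result of [6]. The greedy property behind it goes back to [1].

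**Theorem 9.** *Optimal tolls exist, and satisfy the linear bounds of Lemma 1, if*

(i) *there are at most two distinct valuations, or*

(ii) *the network is series parallel, with terminals $s$ and $t$.*

**Proof.** Let $g$ be an optimal congestion with acyclic support, and put $\lambda_e=l_e(g_e)$. Order the users so that $\alpha_1\ge\dots\ge\alpha_N$, and put $\alpha_{N+1}=0$. For real $k\in[0,N]$, let $K(k)$ be the least $\lambda$-cost of an $s$–$t$ flow of value $k$ that is bounded by $g$. Every fractional assignment with congestion $g$ has

$$W=\sum_{k=1}^N(\alpha_k-\alpha_{k+1})\,\lambda\cdot(x^1+\dots+x^k)\ \ge\ \sum_{k=1}^N(\alpha_k-\alpha_{k+1})\,K(k).$$

By Lemma 1, it suffices to decompose $g$ into unit paths so that the first $k$ paths cost $K(k)$ whenever $\alpha_k>\alpha_{k+1}$.

In case (i), there is at most one such $k<N$. Take an integral minimum cost flow of value $k$ bounded by $g$. Decompose it, and its complement in $g$, into unit paths.

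In case (ii), we show by induction that $g$ has a decomposition $P_1,\dots,P_N$ in which $K$ has slope $\lambda(P_k)$ on $[k-1,k]$. This is clear for a single edge. In a series composition, the two functions $K$ add, and we concatenate the $k$th paths of the two parts. In a parallel composition, the slopes of the two convex functions merge in increasing order, and we merge the two lists of paths by length. □

### 5.2. General networks

**Theorem 10.** *Fix $\gamma\in(0,1)$. It is NP-hard to distinguish instances that have optimal tolls from instances whose loss is at least $N^{1-\gamma}$. This holds for acyclic networks with step latencies and the valuations $1/2$, $3/4$ and $1$, even when an optimal profile is given.*

**Proof.** Even, Itai and Shamir [5] show that it is NP-complete to decide whether a routing problem has an integral routing, even when $D$ is acyclic and all capacities are $1$. We may assume that a fractional routing exists. Indeed, linear programming detects the other problems, and we can replace them by the grid with $M=1$.

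Build $G$ with $\varepsilon=1/2$, step latencies, and no extra units. Choose an integer $q$, polynomial in the size of $D$, with

$$q\ge\Lambda/h\qquad\text{and}\qquad q\ge n+|E(D^+)|+U .$$

Take $X=q^{\lceil2/\gamma\rceil}$. Then $X\le N\le qX$, so the instance has polynomial size. Since $(X+1)h>\Lambda$, Lemma 3 shows that $g$ is optimal and $\mathrm{OPT}=\Lambda$.

If there is an integral routing, Lemmas 4(i) and 1 give optimal tolls. If there is none, Corollary 5 shows that the loss is at least

$$(X+1)h/\Lambda\ \ge\ X/q\ \ge\ N/q^2\ \ge\ N^{1-\gamma}. \qquad\square$$

## 6. Conclusions

With one source and one sink, fixed tolls can handle heterogeneous users, and they can handle indivisible users. They cannot always handle users who are both. With three valuations, their worst case is within a constant factor of the worst case with no tolls. The restriction to fixed tolls is essential: a toll that becomes prohibitive when an edge exceeds its optimal load makes any optimal profile an equilibrium.

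Two questions remain. Our constants are far from tight, so the exact worst loss for affine or low degree latencies is open. It would also be useful to characterize the networks in which optimal tolls exist for every population of indivisible users.
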